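# Coded Reduce: An Exponential Computation–Communication Tradeoff for Polynomial Reduce Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every subfile is mapped at $r$ servers, Coded MapReduce divides the shuffling load by $r$. This is optimal if each reducer must recover all of its intermediate values. We introduce "Coded Reduce", in which the reducers compute on encodings of these values without recovering them. For Reduce functions that are polynomials of degree $d$ with short outputs, it achieves load $(1-1/d)^{r-1}$ in place of $1/r$, in the limit of many subfiles and keys, a large field, and many servers. The Map functions are arbitrary. The scheme evaluates each Reduce function at several servers and adds one short round of communication. We prove that its load is optimal for worst-case functions of degree $d$, within a factor depending only on $d$, among all balanced Map assignments and all deterministic schemes, including nonlinear and interactive ones. For quadratic Reduce functions with short vector outputs, the limiting optimal load is exactly $2^{1-r}$.

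## I. Introduction

MapReduce [3] splits a job into Map tasks, which produce intermediate values, and Reduce tasks, which combine them. Moving the values between the two phases is often the bottleneck. Li, Maddah-Ali and Avestimehr [1] showed that extra computation can buy bandwidth. If each subfile is mapped at $r$ of $K$ servers, coded multicasts achieve the normalized load

$$L_{\rm CMR}=\frac1r\Big(1-\frac rK\Big). \tag{1}$$

Together with Yu, they then proved a matching converse [2], from which computation and communication appear to be inversely proportional.

That converse assumes that a reducer decodes *all inputs* of its Reduce function. The job asks only for the *output*, which is usually much shorter. For sums the difference is well understood, since values can be combined before they are sent [1, Remark 2], [4], [5]. For a general quadratic form, values held at different servers must be multiplied together, and such combining fails. We ask whether the inverse law still governs these jobs.

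We show that for every fixed degree it does not: the optimal load decays exponentially in $r$. In our scheme, Coded Reduce, a sender packs many intermediate values, belonging to different keys, into one polynomial and multicasts a small fraction of its coefficients. Every other server involved knows this polynomial on a hyperplane. Restricting it to a different line for each packed value gives the servers a low-degree encoding of that value, on which they can run the Reduce function. We also prove two converses that assume nothing about what is decoded. The first matches the scheme within a constant factor for each degree. The second matches it exactly for degree two as $K\to\infty$.

Several ingredients come from earlier work. Computing on polynomial encodings goes back to secret sharing [8], [9] and underlies Lagrange coded computing [10]. There, the encodings are handed to the workers by a party that holds the data. Our contribution is to create them with exponentially less communication than the size of that data. Restriction to lines comes from instance hiding [11] and has been used in coded computing [12]. Our packing polynomial is a form of Chung–Yao interpolation [13]. Letting one holder of a value act as its sender follows [1], [14]. The converses build on the multiparty discrepancy method [15], [16] and on the induction in [2]. Other savings from structure use linear dependence among the intermediate values [6] or structured source codes for matrix products [7]. We make no assumption on the intermediate values.

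Section II states the problem, and Section III gives an example. Section IV presents the main results, which are proved in Sections V and VI. Section VII discusses the cost in Reduce computations, and Section VIII concludes.

## II. Problem Statement

A job has $N$ subfiles and $Q$ keys, and runs on $K$ servers connected by a shared multicast link. We write $[K]=\{1,\dots,K\}$.

### Step 1: Map Tasks

Subfile $n$ is mapped at a set $\mathcal A_n$ of $r$ servers, where $r\ge2$ is an integer (denoted $rK$ in [1]). Each of these servers obtains the values $v_{1n},\dots,v_{Qn}$, which are arbitrary elements of a finite field $\mathbb F$. The assignment must be *balanced*: every server maps $rN/K$ subfiles.

### Step 2: Reduce Tasks

Put $v_q=(v_{q1},\dots,v_{qN})$. The output for key $q$ is $u_q=h_q(v_q)\in\mathbb F^\ell$. The Reduce function $h_q$ has *degree $d$* if each of its $\ell$ coordinates is a polynomial of total degree at most $d$. We take $d\ge2$, and we call the output *short* if $\ell\le\lceil\sqrt N\rceil$.

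**Example (Quadratic Scores).** Subfile $n$ holds the records of site $n$, and $v_{qn}$ is a statistic of item $q$ at that site. The job computes $v_q^{\mathsf T}Gv_q$ for every item, where $G$ is a given dense matrix. Here $d=2$ and $\ell=1$. $\square$

**Definition 1 (Scheme).** A scheme runs for $T$ time slots. In each slot one server, determined by the earlier messages, multicasts one symbol of $\mathbb F$. The symbol is a function of that server's Map outcomes and the earlier messages. At the end, for every input, a server designated in advance for key $q$ must be able to compute $u_q$. The *communication load* is $L=T/(QN)$. $\square$

Minimize $L$ over balanced assignments and schemes, both of which may depend on the Reduce functions. Then maximize over Reduce functions of degree $d$ with short outputs. We define $L_d^*(r,K)$ as the upper limit of this quantity, first as $N,Q\to\infty$ with $N$ a multiple of $d\binom Kr$, and then as $|\mathbb F|\to\infty$.

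## III. Coded Reduce: A Motivating Example

Consider the quadratic scores with $r=3$ and $K$ large, so that (1) is close to $1/3$. We give each key a committee of three servers.

Take a sender and five other servers, numbered $1,\dots,5$. For each of the ten pairs $B\subset[5]$, take a value $x_B$ that is mapped at the sender and at $B$, and whose key has committee $[5]\setminus B$. Choose generic vectors $a_1,\dots,a_5\in\mathbb F^2$ and form

$$P(z,\xi)=\sum_B x_B\prod_{j\in[5]\setminus B}\big(z-\langle a_j,\xi\rangle\big),\qquad \xi=(\xi_1,\xi_2).$$

The sender multicasts three symbols: the coefficients of $z^3$, $z^2\xi_1$ and $z^2\xi_2$.

Consider $x_{\{4,5\}}$. Fix $\xi$ so that $\langle a_4,\xi\rangle=\langle a_5,\xi\rangle=1$. Put $z_j=\langle a_j,\xi\rangle$ and $R(z)=P(z,\xi)$. This cubic has three properties:

- $R(1)$ is a known nonzero multiple of $x_{\{4,5\}}$.
- Server $j\in\{1,2,3\}$ knows $R(z_j)$, because only the terms with $j\in B$ survive.
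- Its two leading coefficients are public.

After a public correction, Servers 1, 2 and 3 therefore hold three evaluations of a polynomial $\pi$ of degree at most one with $\pi(1)=x_{\{4,5\}}$. The same three symbols do this for all ten values.

Suppose that all values of a key are encoded with the same points $z_1,z_2,z_3$, as Section V arranges. Each committee member computes the score of its encoded vector and announces it. These are three evaluations of a quadratic in $z$, whose value at $z=1$ is the true score. The announcements are negligible for large $N$, so the load approaches $3/10<1/3$.

## IV. Main Results

**Theorem 1.** *Let $d,r\ge2$. If $K\ge d^2r^2$, then*

$$\frac{1}{d^2\,2^{d+2}}\Big(1-\frac1d\Big)^{r}\;\le\;L_d^*(r,K)\;\le\;\Big(1-\frac1d+\frac r{K-1}\Big)^{r-1}. \tag{2}$$

*The upper bound holds for every $K>dr$ and is achieved by Coded Reduce.*

**Corollary 1.** *For $K\ge d^2r^2$, Coded Reduce achieves $L_d^*(r,K)$ within a factor $d^22^{d+4}$, regardless of $r$ and $K$.*

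*Proof.* The right side of (2) is at most $2(1-1/d)^r\exp\big(2r(r-1)/(K-1)\big)$, which is less than $4(1-1/d)^r$. $\square$

**Remark 1.** In the regime of [1], $r=\mu K$ for a fixed $\mu$, and the coding gain grows linearly in $K$. For $\mu<1/d$, the upper bound in (2) gives a gain that grows exponentially in $K$. $\square$

**Remark 2.** Coded Reduce uses the same symmetric Map assignment as Coded MapReduce. Its shuffle is linear and depends on the Reduce functions only through $d$. It also applies to the random Map executions of [1]. There, with high probability, each $r$-set of servers finishes $N/\binom Kr+o(N)$ subfiles, and zero padding removes the differences. $\square$

For quadratic functions we also determine the constant.

**Theorem 2.** *For every $r\ge2$,*

$$\lim_{K\to\infty}L_2^*(r,K)=2^{1-r}.$$

**Remark 3.** For quadratic jobs on large clusters, Coded MapReduce is thus optimal at $r=2$ and suboptimal for every $r\ge3$. Each further copy of the Map work halves the optimal load. $\square$

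**Remark 4.** Both converses hold over every finite field and for every $Q$ as $N\to\infty$, with one Reduce function shared by all keys. The hard function has one output symbol in Theorem 1 and $\lceil\sqrt N\rceil$ output symbols in Theorem 2. $\square$

## V. Coded Reduce: General Description and Performance Analysis

### A. Coded Reduce

Fix integers $t\ge0$ and $s$ with $dt+1\le s\le K$, and assume $|\mathbb F|>(s+1)^2$.

#### Task Assignment

Every $r$-set of servers maps its own batch of $N/\binom Kr$ subfiles.

A *labelled committee* is an $s$-set of servers carrying distinct labels from $\mathbb F\setminus\{1\}$. Key $q$ receives a committee $\mathcal C_q$ with labels $(z_{qj})_{j\in\mathcal C_q}$, and all labelled committees are used equally often.

We assume that $Q$ is a multiple of the number of labelled committees, and that the batch size is a multiple of $r\,|GL_{r-1}(\mathbb F)|\,|\mathbb F|^{(r-2)s}$. Otherwise we add all-zero keys and subfiles. This changes the load by a factor that tends to one as $N,Q\to\infty$.

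#### Grouping the Values

The *type* of $v_{qn}$ is the triple $(\mathcal A_n,D,(z_{qj})_{j\in D})$, where $D=\mathcal C_q\setminus\mathcal A_n$. Its *size* is $e=|D|$. By symmetry, the number of values of a given type depends only on $e$. This number is a multiple of the batch size.

A *group* of size $e$ consists of

- a sender $k$,
- a set $U\subseteq[K]\setminus\{k\}$ of $r-1+e$ servers, and
- a vector $a_j\in\mathbb F^{r-1}$ for each $j\in U$.

Its *positions* are the $(r-1)$-subsets $B\subseteq U$. A position is *regular* if the following two conditions hold.

1. The vectors $(a_j)_{j\in B}$ are linearly independent. There is then a unique $\xi_B\ne0$ with $\langle a_j,\xi_B\rangle=1$ for all $j\in B$.
2. The elements $\langle a_j,\xi_B\rangle$, $j\in U\setminus B$, are distinct and different from $1$.

A regular position has the type

$$\big(B\cup\{k\},\;U\setminus B,\;(\langle a_j,\xi_B\rangle)_{j\in U\setminus B}\big).$$

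Among all groups of size $e$, each type of size $e$ occurs at exactly $r\,|GL_{r-1}(\mathbb F)|\,|\mathbb F|^{(r-2)e}$ regular positions. Indeed, we choose the sender, then the vectors on $B$, and then each remaining vector subject to one linear equation.

Hence we can take the same number of copies of every group of size $e$, and match their regular positions bijectively, preserving types, with the values of size $e$. Within a copy, let $x_B$ be the value matched with $B$, and put $x_B=0$ if $B$ is not regular. The sender knows every $x_B$. Server $j\in U$ knows $x_B$ whenever $j\in B$.

#### Data Shuffling

For each copy of each group, the sender forms the homogeneous polynomial of degree $e$

$$P(z,\xi)=\sum_{B}x_B\prod_{j\in U\setminus B}\big(z-\langle a_j,\xi\rangle\big),\qquad\xi=(\xi_1,\dots,\xi_{r-1}). \tag{3}$$

It multicasts the coefficients of all monomials whose total degree in $\xi$ is less than $s-t$.

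**Lemma 1.** *For every $q$ and $n$ there is a polynomial $\pi_{qn}$ of degree at most $t$, with $\pi_{qn}(1)=v_{qn}$, such that each server $j\in\mathcal C_q$ can compute $\pi_{qn}(z_{qj})$ after the shuffle.*

*Proof.* Let $v_{qn}$ occupy position $B$. Then $D=U\setminus B=\mathcal C_q\setminus\mathcal A_n$, and $\langle a_j,\xi_B\rangle=z_{qj}$ for $j\in D$. Put $R(z)=P(z,\xi_B)$.

Every position $B'\ne B$ misses an element of $B$, so its term in $R$ has the factor $z-1$. Thus

$$R(1)=v_{qn}\prod_{j\in D}(1-z_{qj}).$$

For $j\in D$, the term of $B'$ vanishes at $z_{qj}$ unless $j\in B'$. Hence Server $j$ can compute $R(z_{qj})$.

The coefficient of $z^{e-i}$ in $R$ involves only the monomials of $P$ of degree $i$ in $\xi$. It is therefore public for $i<s-t$.

Now let

$$f(z)=R(z)\,\frac{\prod_{j\in\mathcal C_q\setminus D}(z-z_{qj})}{\prod_{j\in\mathcal C_q}(1-z_{qj})}.$$

Then $\deg f\le s$ and $f(1)=v_{qn}$. Every $j\in\mathcal C_q$ knows $f(z_{qj})$, which is zero if $j\notin D$. The coefficients of $z^s,\dots,z^{t+1}$ in $f$ depend only on the public coefficients of $R$. Let $g$ be the sum of these terms of $f$. Then $g$ is public, and $\pi_{qn}(z)=f(z)-g(z)+g(1)$ has the required properties. $\square$

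#### Reduce Tasks Execution

Each server $j\in\mathcal C_q$ multicasts

$$h_q\big(\pi_{q1}(z_{qj}),\dots,\pi_{qN}(z_{qj})\big).$$

These are $s$ evaluations of $h_q(\pi_{q1}(z),\dots,\pi_{qN}(z))$, whose coordinates have degree at most $dt<s$. Every server can interpolate this polynomial and evaluate it at $z=1$ to obtain $u_q$.

### B. Performance of Coded Reduce

A group of size $e$ has $\binom{e+r-1}{r-1}$ positions and costs at most $\binom{s-t+r-2}{r-1}$ slots.

Fix a position and choose the vectors $a_j$ uniformly at random. Condition 1 fails with probability at most $2/|\mathbb F|$. If it holds, the elements in Condition 2 are independent and uniform, so Condition 2 fails with probability at most $\binom{s+1}2/|\mathbb F|$. Thus, for each size, at least a fraction $1-(s+1)^2/|\mathbb F|$ of all positions carry a value.

The Reduce step costs $Qs\ell$ slots. Altogether,

$$L\le\frac{1}{1-(s+1)^2/|\mathbb F|}\;\mathbb E\left[\frac{\binom{s-t+r-2}{r-1}}{\binom{e+r-1}{r-1}}\right]+\frac{s\ell}N, \tag{4}$$

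where $e=|\mathcal C\setminus\mathcal A|$ for a uniform $s$-set $\mathcal C$ and an independent uniform $r$-set $\mathcal A$.

#### Upper Bounds in Theorems 1 and 2

Let $K>dr$. Take $s=K$ and $t=\lfloor(K-1)/d\rfloor\ge r$. Then $e=K-r$, and the expectation in (4) equals

$$\prod_{i=1}^{r-1}\frac{K-t-1+i}{K-r+i}\le\Big(\frac{K-t+r-2}{K-1}\Big)^{r-1}\le\Big(1-\frac1d+\frac r{K-1}\Big)^{r-1}.$$

The first inequality holds because the factors increase with $i$. The second uses $t+1\ge(K-1)/d$. Letting $N,Q\to\infty$ and then $|\mathbb F|\to\infty$ proves the upper bound in (2). For $d=2$, this bound tends to $2^{1-r}$ as $K\to\infty$.

## VI. Lower Bounds on $L_d^*(r,K)$

### First Bound (Theorem 1)

Put $\lambda=(1-1/d)^r$, and split $[N]$ into fixed classes $\mathcal N_1,\dots,\mathcal N_d$ of equal size. We divide the servers into $d$ teams so that team $i$ misses many subfiles of class $i$. We then show that a product of linear forms in these subfiles is expensive to compute.

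**Lemma 2.** *Let $K\ge d^2r^2$. For every balanced assignment, the servers can be coloured with $d$ colours so that, for each $i$, at least $\lambda N/(2d^2)$ subfiles of $\mathcal N_i$ are mapped at no server of colour $i$.*

*Proof.* Colour the servers independently and uniformly. Let $\alpha_i$ be the fraction of $\mathcal N_i$ mapped at no server of colour $i$. Draw $n_i\in\mathcal N_i$ independently and uniformly. For $J\subseteq[d]$, let $c_k$ count the $i\in J$ with $k\in\mathcal A_{n_i}$. Then

$$\mathbb E\prod_{i\in J}\alpha_i=\mathbb E\prod_k\Big(1-\frac{c_k}d\Big)\le\lambda^{|J|},$$

since $1-c_k/d\le(1-1/d)^{c_k}$ and $\sum_kc_k=r|J|$.

For $J=[d]$, the product over $k$ equals $\lambda^d$ when the sets $\mathcal A_{n_i}$ are pairwise disjoint. By balance, $\sum_i\Pr(k\in\mathcal A_{n_i})=dr/K$ for each $k$. So two of these sets meet with probability at most $\frac K2(dr/K)^2\le\frac12$. Hence $\mathbb E\prod_{i\in[d]}\alpha_i\ge\lambda^d/2$.

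Let $\alpha$ be the maximum of $\min_i\alpha_i$ over all colourings. Every colouring satisfies $\prod_i\alpha_i\le\alpha\sum_i\prod_{j\ne i}\alpha_j$. Taking expectations gives $\lambda^d/2\le\alpha d\lambda^{d-1}$, so $\alpha\ge\lambda/(2d)$. $\square$

**The Reduce function.** Let $m=\lfloor\lambda N/(4d^2)\rfloor$ and $c=\lfloor N/m\rfloor+1$. Since $c$ stays bounded as $N\to\infty$, we may assume $c\le m$. Let $\mathbb K$ be the extension of $\mathbb F$ of degree $m$.

There exist $\beta_1,\dots,\beta_N\in\mathbb K$ such that any $2m$ of them span an $\mathbb F$-subspace of codimension less than $c$. Indeed, there are at most $|\mathbb F|^{cm}$ subspaces of codimension $c$, so a random choice fails with probability at most $2^N|\mathbb F|^{cm}|\mathbb F|^{-2cm}<1$.

Fix a nonzero $\mathbb F$-linear map $\tau:\mathbb K\to\mathbb F$. Give every key the Reduce function

$$h(w)=\tau\Big(\prod_{i=1}^d\sum_{n\in\mathcal N_i}\beta_nw_n\Big),\qquad w\in\mathbb F^N,$$

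which has degree $d$ over $\mathbb F$.

**Its bias.** Given a balanced assignment, take the colouring of Lemma 2. Let $I_i\subseteq\mathcal N_i$ be the subfiles missed by colour $i$, so that $|I_i|\ge2m$. Let the blocks $x_i=(v_{qn})_{q\in[Q],\,n\in I_i}$ be independent and uniform, and set all other values to zero. Then $G(x_1,\dots,x_d)=\sum_qh(v_q)$ is multilinear.

Let $\chi$ be a nontrivial additive character of $\mathbb F$. For one key, the sums $y_i=\sum_{n\in I_i}\beta_nv_{qn}$ are independent and uniform on subspaces $Y_i$ of codimension less than $c$. Averaging over $y_d$ gives

$$\mathbb E\,\chi(h(v_q))=\Pr\big(y_1\cdots y_{d-1}\in Y_d^\perp\big),$$

where $Y_d^\perp=\{y:\tau(yY_d)=0\}$ has at most $|\mathbb F|^c$ elements. Separating the case $y_1\cdots y_{d-2}=0$, we bound this probability by

$$(d-2)|\mathbb F|^{c-m}+|\mathbb F|^{2c-m}\le|\mathbb F|^{2c+d-m}.$$

The keys are independent, so

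$$0\le\mathbb E\,\chi(G)\le|\mathbb F|^{-Q(m-2c-d)}. \tag{5}$$

**The communication.** Take any scheme and append $K$ slots, in which each server announces the sum of its outputs. The transcript now determines $G$.

The indicator of a fixed transcript is a product $\phi_1\cdots\phi_d$, where $\phi_i\in\{0,1\}$ records whether the messages of the servers of colour $i$ are consistent with their inputs. Note that $\phi_i$ does not depend on $x_i$. As in [15], [16], apply the Cauchy–Schwarz inequality once for each $i$, removing $\phi_i$ and duplicating $x_i$. With independent copies $x_i^0,x_i^1$, this gives

$$\Big|\mathbb E\,\chi(G)\prod_i\phi_i\Big|^{2^d}\le\mathbb E\,\chi\Big(\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}G(x_1^{\omega_1},\dots,x_d^{\omega_d})\Big)=\mathbb E\,\chi(G).$$

The equality holds because the sum is $G(x_1^0-x_1^1,\dots,x_d^0-x_d^1)$.

Since $G$ is constant given the transcript, the left side is the $2^d$-th power of the transcript's probability. Some transcript has probability at least $|\mathbb F|^{-(T+K)}$. By (5),

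$$T+K\ge Q(m-2c-d)/2^d.$$

Dividing by $QN$ and letting $N\to\infty$ completes the proof of Theorem 1. $\square$

### Second Bound (Theorem 2)

We construct a quadratic function for which, across every cut of the cluster, one side must learn almost all of $v_q$. The side may depend on the key and on the input. We then add up the costs along a random ordering of the servers.

**The Reduce function.** Let $\ell=\lceil\sqrt N\rceil$ and $b=3\ell$. For coefficients $g_{nn'}\in\mathbb F^\ell$, define

$$h(w)=\sum_{n<n'}g_{nn'}w_nw_{n'},\qquad\Gamma(x,y)=h(x+y)-h(x)-h(y).$$

The map $\Gamma$ is bilinear. We choose the coefficients so that the following holds.

> (∗) There are no $b$-dimensional subspaces $\mathcal X,\mathcal Y\subseteq\mathbb F^N$, supported on disjoint sets of coordinates, with $\Gamma(\mathcal X,\mathcal Y)=0$.

For uniformly random coefficients and a fixed such pair, $\Gamma$ restricts to a uniformly random bilinear map on $\mathcal X\times\mathcal Y$. It vanishes with probability $|\mathbb F|^{-\ell b^2}$. There are at most $|\mathbb F|^{2bN}$ pairs and $\ell b>2N$, so a suitable choice exists. Give every key this function $h$.

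**Knowledge across a cut.** Fix a balanced assignment and a scheme. Let $X=(X_1,\dots,X_T)$ be the transcript. For $S\subseteq[K]$, let $V_S$ denote the values mapped at some server of $S$, and let $\nu(S)$ be the number of subfiles mapped at no server of $S$.

On input $v$, a nonempty set $S$ *knows* key $q$ if at most $|\mathbb F|^b$ values of $v_q$ are consistent with $(X,V_S)$. Let $\mathcal Q_S$ be the set of keys that $S$ knows, and put $\mathcal Q_\emptyset=\emptyset$. The set $\mathcal Q_S$ is a function of $(X,V_S)$. It grows with $S$, and $\mathcal Q_{[K]}=[Q]$.

**Lemma 3.** *For every input and every nonempty proper subset $S\subset[K]$, we have $\mathcal Q_S\cup\mathcal Q_{S^c}=[Q]$.*

*Proof.* Suppose that $v+x$ has the same $(X,V_S)$ as $v$, and that $v+y$ has the same $(X,V_{S^c})$ as $v$. Then $x$ is supported on the subfiles not mapped in $S$, and $y$ on those not mapped in $S^c$. These two sets of subfiles are disjoint.

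To the servers of $S$, the input $v+x+y$ looks like $v+y$. To the others, it looks like $v+x$. By induction on the slots, it also produces the transcript $X$.

If the server designated for $q$ lies in $S$, it cannot distinguish $v$ from $v+x$, or $v+y$ from $v+x+y$. Therefore

$$\Gamma(x_q,y_q)=h(v_q+x_q+y_q)-h(v_q+y_q)-h(v_q+x_q)+h(v_q)=0.$$

The same holds if it lies in $S^c$. By (∗), either the possible $x_q$ or the possible $y_q$ span a space of dimension less than $b$. $\square$

Now let $v$ be uniform, and order the servers uniformly at random, independently of $v$. Let $S_k$ be the set of the first $k$ servers. Let $k_q\ge1$ be the least $k$ with $q\in\mathcal Q_{S_k}$. The next lemma extends the induction of [2] to interactive schemes and to knowledge that depends on the input.

**Lemma 4.** *With terms for which $k_q=K$ read as zero,*

$$T\ge\sum_{q=1}^Q\mathbb E\left[\frac{\nu(S_{k_q})}{1-k_q/K}\right]-K^2Q(b+1). \tag{6}$$

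*Proof.* Measure entropy to base $|\mathbb F|$. Put

$$W_S=\big(V_S,\mathcal Q_S,(v_q)_{q\in\mathcal Q_S}\big),\qquad\Phi(S)=H(X\mid W_S).$$

We first claim that, for $S\ne[K]$,

$$\sum_{j\notin S}H(X\mid W_S,V_{\{j\}})\le(K-|S|-1)\,\Phi(S). \tag{7}$$

Expand both sides by the chain rule. In each slot, condition on a value of the earlier messages, which fixes the speaker. If the speaker is in $S$, all terms vanish. Otherwise, the term in which $j$ is the speaker vanishes. Each of the other $K-|S|-1$ terms is at most the corresponding term of $\Phi(S)$. This proves (7).

Next let $j\notin S$, $S'=S\cup\{j\}$ and $Z=(W_S,V_{\{j\}})$. By the definition of knowledge, $H(W_{S'}\mid X,V_{S'})\le Qb$. Hence

$$H(X,Z)\ge H(X,V_{S'})\ge\Phi(S')+H(W_{S'})-Qb.$$

Let $M$ and $M'$ be the numbers of entries of $v$ revealed by $Z$ and by $W_{S'}$. Then $M'-M=|\mathcal Q_{S'}\setminus\mathcal Q_S|\,\nu(S')$. Since $\mathcal Q_S$ takes at most $2^Q$ values, $H(Z)\le Q+\mathbb EM$. Also $H(W_{S'})=QN-H(v\mid W_{S'})\ge\mathbb EM'$. It follows that

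$$H(X\mid Z)\ge\Phi(S')+\nu(S')\,\mathbb E|\mathcal Q_{S'}\setminus\mathcal Q_S|-Q(b+1). \tag{8}$$

Put $\Phi_k=\mathbb E\,\Phi(S_k)$ and $\Delta_k=\mathbb E\big[\nu(S_k)\,|\mathcal Q_{S_k}\setminus\mathcal Q_{S_{k-1}}|\big]$. Averaging (7) and (8) gives, for $0\le k\le K-2$,

$$\frac{\Phi_k}{K-k}\ge\frac{\Phi_{k+1}+\Delta_{k+1}-Q(b+1)}{K-k-1}.$$

Sum these inequalities, and use $\Phi_0\le T$ and $\Phi_{K-1}\ge0$. We obtain

$$T\ge\sum_{k=1}^{K-1}\frac{\Delta_k}{1-k/K}-K^2Q(b+1),$$

which is (6). $\square$

**Evaluating the bound.** Fix $\varepsilon>0$. A given set of $w\le2r$ servers avoids $S_k$ with probability $(1-k/K)^w+O_r(1/K)$. By balance, two independent uniform subfiles share a server with probability at most $r^2/K$. So $\nu(S_k)/N$ has mean $(1-k/K)^r+O_r(1/K)$ and variance $O_r(1/K)$, uniformly over balanced assignments.

Apply Chebyshev's inequality on a grid of $O_{r,\varepsilon}(1)$ values of $k$, and use the monotonicity of $\nu(S_k)$ between them. For $K\ge K_0(r,\varepsilon)$, with probability at least $1-\varepsilon$,

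$$\nu(S_k)/N\ge(1-k/K)^r-\varepsilon^2\quad\text{for all }k.$$

Put $\theta_q=1-k_q/K$. On this event, the ratio in (6) is at least $N(\theta_q^{r-1}-\varepsilon)$. This follows by division when $\theta_q\ge\varepsilon$, and otherwise the claimed bound is negative because $r\ge2$. Off this event, the ratio is nonnegative. Thus

$$L\ge\frac1Q\sum_q\mathbb E\,\theta_q^{r-1}-2\varepsilon-\frac{K^2(b+1)}N. \tag{9}$$

Define $k_q'$ like $k_q$, but for the reversed ordering. If $k_q\ge2$, then $S_{k_q-1}$ does not know $q$, so its complement does by Lemma 3. Hence $k_q+k_q'\le K+1$, which also holds when $k_q=1$. The two indices have the same distribution, so $\mathbb E\,\theta_q\ge(K-1)/(2K)$. By Jensen's inequality,

$$L\ge\Big(\frac{K-1}{2K}\Big)^{r-1}-2\varepsilon-\frac{K^2(b+1)}N.$$

Let $N\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$. Together with Section V-B, this proves Theorem 2. $\square$

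**Remark 5.** The proof of (9) does not use (∗). If the designated server must recover $v_q$ itself, then $k_q$ is at most its position in the ordering, and (9) gives the lower bound $1/r$ as $K\to\infty$. Interaction alone therefore does not improve on (1) in this limit. The gain comes from computing on encoded values. $\square$

## VII. Reduce Computation vs. Communication Load

Coded Reduce evaluates each Reduce function $s$ times, and a small $s$ already changes the dependence on $r$. Fix $t$, take $s=dt+1$, and pass to the limit in (4), with $K\to\infty$ last. Then $e=s$ with probability tending to one, and the bound becomes

$$\frac{\binom{s-t+r-2}{r-1}}{\binom{s+r-1}{r-1}}=\frac{\binom s{t+1}}{\binom{s+r-1}{t+1}}=\Theta_{d,t}\big(r^{-(t+1)}\big).$$

For $t=0$ this is the load $1/r$ of Coded MapReduce. With $d+1$ reducers per key it is $d(d+1)/((r+d)(r+d-1))$. Every $d$ further reducers add one more power of $r$. The table shows these limiting loads for $d=2$.

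| $r$ | $s=1$ (Coded MapReduce) | $s=3$ | $s=7$ | $s\to\infty$ (optimal) |
|---|---|---|---|---|
| 3 | 0.333 | 0.300 | 0.278 | 0.250 |
| 5 | 0.200 | 0.143 | 0.106 | 0.0625 |
| 10 | 0.100 | 0.0455 | 0.0192 | 0.00195 |
| 20 | 0.050 | 0.0130 | 0.00234 | $1.9\times10^{-6}$ |

The grouping in Section V needs very many keys and subfiles: about $\binom Ks|\mathbb F|^s$ keys, and batches of $|\mathbb F|^{O(r(r+s))}$ subfiles. If $\mathbb F$ has a subfield with more than $(s+1)^2$ elements, the labels and the vectors $a_j$ can be taken from it. Its size then replaces $|\mathbb F|$ in these counts and in (4).

## VIII. Conclusion

For Reduce functions of fixed degree $d$ with short outputs, and with many subfiles and keys over a large field, the optimal worst-case load is $\Theta_d((1-1/d)^r)$ once $K\ge d^2r^2$. For quadratic functions it tends to exactly $2^{1-r}$ as the cluster grows. Computing the outputs of such jobs is thus exponentially cheaper in $r$ than delivering their intermediate values. Two questions remain open: the exact constant for $d\ge3$, and the numbers of keys and subfiles needed to approach these loads.
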